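# The Parametric Shortest Path Problem on Greedoids and its Intermediate Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd's shortest path problem on local forest greedoids generalizes both the graph-theoretic shortest path problem and the minimum weight problem on a matroid, and it is solved by the greedy algorithm. We ask how many breakpoints its optimal value can have when the weights are nonnegative affine functions of a parameter in $[0,1]$. The maximum is polynomial for matroids and quasipolynomial for graphs. For local forest greedoids on $n$ elements it is shown to be
$$2^{2^{(\log n)^{1/2+o(1)}}},$$
which grows faster than every quasipolynomial and more slowly than $2^{n^\epsilon}$ for every $\epsilon>0$.

## 0.1 Introduction

Boyd [1988] defined a shortest path problem on arbitrary set systems and found three classes of greedoids on which the greedy algorithm solves it. They are the antimatroids, the interval greedoids with the intersection property, and the class now called local forest greedoids. The last class contains both matroids and branching greedoids, so that one theorem accounts for the matroid greedy algorithm and for Dijkstra's algorithm. It is natural to ask how much more complicated the unified problem can be than the two problems it unifies.

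A standard measure is obtained by moving the weights along a line and counting the breakpoints of the optimal value. For matroids of rank $r$ on $n$ elements the worst case is $\Theta(nr^{1/3})$ [Dey 1998] [Eppstein 1998]. For the distance between two vertices of a graph it is $n^{\Theta(\log n)}$. The upper bound is due to Gusfield [1980] and the lower bound to Carstensen [1983]; see also Mulmuley and Shah [2001] and Gajjar and Radhakrishnan [2019]. The closest work on local forest greedoids is that of Szeszlér [2021], who generalized Boyd's theorem and described the associated polyhedron. The parametric question does not appear to have been considered for them.

We show that Gusfield's bound fails for local forest greedoids, but that exponential behavior does not occur. If $\beta(n)$ is the largest number of breakpoints on $n$ elements, with weights nonnegative throughout the parameter interval, then
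$$\sqrt{\log n}-O(1)\;\le\;\log\log\beta(n)\;\le\;O\big(\sqrt{\log n\,\log\log n}\big).$$
Logarithms are to base 2.

Sections 0.2 and 0.3 collect background material. Section 0.4 states the main theorems and treats Boyd's other two classes, for which the answer is elementary. Section 0.5 constructs a family of local forest greedoids, which is used in Section 0.6 to prove the lower bound. Sections 0.7 and 0.8 study when the beginning of one path can be joined to the end of another, and Section 0.9 completes the upper bound. The last section discusses consequences and open questions.

## 0.2 Preliminary Definitions

General references are Korte, Lovász, and Schrader [1991] and Björner and Ziegler [1992].

**Definition:** A *greedoid* $G=(E,\mathcal F)$ is a family of *feasible* subsets of a finite set $E$ such that $\emptyset\in\mathcal F$, and whenever $X,Y\in\mathcal F$ with $|X|>|Y|$ there is an $x\in X-Y$ with $Y+x\in\mathcal F$.

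An element $x\notin X$ is *addable* to a feasible set $X$ if $X+x$ is feasible. A feasible set *spans* a set $S$ if no element of $S$ is addable to it. A *basis* of $S$ is a feasible subset of $S$ that spans $S$. All bases of $S$ have the same size. The restriction of $G$ to $F\subseteq E$ is written $G|F$. A word of distinct elements is feasible if all its prefixes are feasible sets. Words are identified with their sets of letters when convenient.

**Definition:** A greedoid is a *local forest greedoid* if each feasible set $X$ carries a rooted forest such that the feasible subsets of $X$ are exactly the subsets closed under taking parents. The *path* of $y$ in $X$ is the word leading from a root to $y$.

The empty word is also called a path. Prefixes of paths are paths, and a path contained in a feasible set $X$ is the path of its last letter in $X$.

By a theorem of Schmidt [1991], quoted as Proposition 15 in [Boyd 1988], local forest greedoids are the local poset greedoids with the union closure property. That property will be used in the following form.

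**Union closure:** If $X$ and $Y$ are feasible and $z$ is addable to a basis of $X\cup Y$, then $z$ is addable to $X$ or to $Y$.

Local forest greedoids are interval greedoids, and so they also have the following property [Björner and Ziegler 1992, Section 8.2].

**Subword exchange:** If $A$ and $B$ are feasible words with $|A|>|B|$, then $A$ has a subword $A'$, not necessarily consecutive, of length $|A|-|B|$ such that $BA'$ is feasible.

**Definition:** Let $w\ge0$ be a weight function on a greedoid. For $x\in X\in\mathcal F$, let $v(x,X)$ be the least weight of a feasible subset of $X$ containing $x$, and let $W(X)=\sum_{x\in X}v(x,X)$. The *shortest path problem* is to minimize $W$ over the feasible sets of a given size $k$.

In a local forest greedoid, $v(x,X)$ is the weight of the path of $x$. The greedy algorithm repeatedly adds an addable element whose path is lightest. Its first $k$ choices solve the shortest path problem for every $k$ [Boyd 1988, Theorem 11].

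## 0.3 Properties of Local Forest Greedoids

From now on $G$ is a local forest greedoid unless stated otherwise. The facts in this section are standard in substance, and are proved in the form in which they will be needed.

**Proposition 1:** Let $K$ and $K'$ be bases of the same set, and let $Z$ be a word whose letters can be added to $K$ one after another.

(a) They can also be added to $K'$ one after another.

(b) Let $AfB$ be a path in $K\cup Z$ with $A\subseteq K$ and $f\in Z$. If $A'f$ is the path of $f$ in $K'+f$, then $A'fB$ is a path.

**Proof:** Order $K$ and $K'$ feasibly. Some subword of $KZ$ of length $|Z|$ extends $K'$. Its first letter is not in $K$, because $K'$ spans $K$. The subword is therefore $Z$, proving (a). It follows that for $Z'\subseteq Z$, the set $K\cup Z'$ is feasible if and only if $K'\cup Z'$ is. The forests of $K\cup Z$ and $K'\cup Z$ thus agree on $Z$, which gives (b). □

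To *scan* a word from a feasible set is to go through its letters in order, adding each letter that is addable when its turn comes.

**Proposition 2:** Let $K$, $K_1$, and $C$ be feasible.

(a) If $K$ spans $K_1$ and $K_1$ spans $C$, then $K$ spans $C$. In particular, every feasible superset of $K_1$ spans $C$.

(b) If $K$ spans $C$ and $CC'$ is a feasible word, then the set obtained by scanning $C'$ from $K$ spans $CC'$.

**Proof:** (a) Extend $C$ to a basis $K_1'$ of $K_1\cup C$. By Proposition 1, a feasible superset $K_1\cup Z$ has the same addable elements as $K_1'\cup Z$, which contains $C$. This proves the statement about supersets. In general, extend $K_1$ to a basis of $K\cup K_1$. That basis spans $C$ and has the same addable elements as $K$.

(b) After a letter has been scanned it is not addable, and the earlier letters remain spanned by (a). □

Fix nonnegative weights and a run of the greedy algorithm, ending in a basis $T$. Let $d(x)$ be the weight of the path of $x$ in $T$. These values are nondecreasing along the run, since an element that has just become addable is a child of the element just chosen. Write $T_t=\{x\in T:d(x)\le t\}$.

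**Definition:** The *arrival time* $\alpha(C)$ of a path $C$ is the least $t\ge0$ such that $T_t$ spans $C$.

**Proposition 3:**

(a) If $CC'$ is a path, then $\alpha(CC')\le\alpha(C)+w(C')$. In particular, $\alpha(C)\le w(C)$.

(b) If $Cy$ is a path and $y\in T$, then $d(y)\le\alpha(Cy)\le\max\{\alpha(C),d(y)\}$.

Consequently, for $y\in T$, no path ending in $y$ has weight less than $d(y)$.

**Proof:** (a) It suffices to treat a single letter $C'=c$. Let $t=\alpha(C)$ and $t'=t+w(c)$. If $T_{t'}$ does not span $Cc$, then by Proposition 2 the letter $c$ is addable to both $T_t$ and $T_{t'}$. Its path then has weight at most $t'$. The next greedy choice after $T_{t'}$ would have value at most $t'$, which is impossible.

(b) The set chosen before $y$ does not span $Cy$, so neither does any $T_t$ with $t<d(y)$. A set that spans $C$ and contains $y$ spans $Cy$. □

## 0.4 The Parametric Shortest Path Problem

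**Definition:** Let $w_\lambda(e)=a_e+\lambda b_e$ be nonnegative for $0\le\lambda\le1$, and let
$$\Phi_k(\lambda)=\min\{W_\lambda(X):X\in\mathcal F,\ |X|=k\}.$$
This function is concave and piecewise affine. Let $\beta(n)$ be its largest possible number of breakpoints in $(0,1)$, over all $k$, all such weights, and all local forest greedoids with at most $n$ elements.

The main results are the following. Their proofs occupy Sections 0.5 through 0.9.

**Theorem 1:** $\log\log\beta(n)\ge\sqrt{\log n}-O(1)$.

**Theorem 2:** $\log\log\beta(n)=O\big(\sqrt{\log n\,\log\log n}\big)$.

Boyd's other two classes lie on either side.

**Proposition 4:** On an interval greedoid with the intersection property and $n$ elements, $\Phi_k$ has at most $\binom n2$ breakpoints. On antimatroids the largest possible number is $2^{\Theta(n)}$.

**Proof:** In both classes the greedy algorithm is optimal, and the values of chosen elements do not change later [Boyd 1988, Theorems 5, 7, and 9]. In the first class each element has a single path, so the run depends only on the order of $n$ affine functions. On an antimatroid the order of the $2^n$ subset sums determines the run and the supports attaining its values, giving at most $4^n$ breakpoints.

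For the lower bound let $M=2^q$ and take $3q$ pairs of elements. For $0\le t<M$, let $P_t$ contain one element of each pair, so as to encode the binary digits of $t^2$ and of $M-1-t$. Weight the digits so that $w_\lambda(P_t)=t^2+2M\lambda(M-1-t)$. Add an element $z$ of weight zero, and declare a set feasible if it omits $z$ or contains some $P_t$. This is an antimatroid, and $W_\lambda(E)=w_\lambda(E)+\min_tw_\lambda(P_t)$. At $\lambda=t/M$ the minimum is attained only by $P_t$. □

## 0.5 Bridges

The lower bound uses directed graphs in which the right to use an arc depends on the route by which it was reached. Such restrictions normally destroy the greedoid property. This section shows how capacities on sets of vertices restore it.

A *network* has a source with no entering arcs and a sink with no leaving arcs. It is either an acyclic directed graph or a bridge built from smaller networks.

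**Definition:** Let $T^0$, $T^1$, and $H$ be networks and let $\ell\ge1$. The *bridge* on $T^0,T^1$ with *interior* $H$ has source $s$, sink $t$, and two further vertices $u^0,u^1$. It contains a separate copy of $H$, with source $y$ and sink $z$. For each $\tau\in\{0,1\}$ it also contains

1. a copy of $T^\tau$ from $s$ to $u^\tau$, and another from $u^{1-\tau}$ to $t$;
2. a directed path from $u^\tau$ to $y$ through $\ell$ new vertices, called *track* $\tau$;
3. an arc from $z$ to $u^\tau$.

The arcs in 2 and 3 have weight zero.

The *chamber* of the bridge consists of the vertices of $H$ and the $2\ell$ new track vertices. Its *capacity* is $\ell+\rho(H)$, where $\rho(H)$ is the largest size of a set of vertices of $H$ obeying the capacities of all chambers within $H$. Any two chambers are nested or disjoint. The source and sink of a network lie in none of its own chambers.

**Definition:** An arc in the interior $H$ of a bridge $\Gamma$ may carry a *guard* $(\Gamma,\tau)$. The guard is *sound* if every directed path in $H$ from $y$ to the initial vertex of the arc has at least $\rho(H)-\ell$ vertices. A simple directed path from the source is *admissible* if, for each guard $(\Gamma,\tau)$ that it meets, it entered the interior of $\Gamma$ by track $\tau$. The *distance* of a network is the least weight of an admissible path from source to sink.

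**Proposition 5:** Take a network with sound guards and append an arc $\pi$ from its sink to a new vertex. Call a set of arcs feasible if it is an arborescence rooted at the source, its vertices obey all capacities, and all its directed paths from the source are admissible. This is a local forest greedoid. The paths ending in $\pi$ are the admissible source-sink paths followed by $\pi$, and if one exists then every basis contains $\pi$.

**Proof:** The feasible subsets of a feasible set are its rooted subarborescences. So the forest condition holds, and only augmentation must be checked.

Let $Y$ be feasible, with vertex set $V(Y)$ including the source. Call a chamber *full* if $V(Y)$ attains its capacity, and let $Z$ be the union of $V(Y)$ and the full chambers. The maximal full chambers are disjoint, so $|V(X)\cap Z|\le|V(Y)|$ for every feasible $X$. It therefore suffices to show that if $X$ has a vertex outside $Z$, then some arc of $X$ is addable to $Y$.

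Choose an arc $e=(u,v)$ of $X$ such that $v\notin Z$ and all earlier vertices on its path are in $Z$. We first show that $u\in V(Y)$. Otherwise $e$ leaves a full chamber, so $u=z$ and $v=u^\tau$ for the corresponding bridge. Since $u^\tau\notin V(Y)$, no vertex of track $\tau$ is in $V(Y)$. Fullness then forces $V(Y)$ to contain $\rho(H)$ vertices of $H$. As $z$ lies in no chamber within $H$, the maximality of $\rho(H)$ implies that $z$ is one of them, a contradiction.

Thus $Y+e$ is an arborescence. It obeys the capacities because $v\notin Z$. Suppose $e$ has a guard $(\Gamma,\tau)$. The chamber of $\Gamma$ contains $v$, so neither it nor any larger chamber is full. The vertices of track $\tau$ precede $v$ in $X$, so they lie in $Z$ and hence in $V(Y)$. If $Y$ reached $u$ by the other track, soundness would give it at least $2\ell+\rho(H)-\ell$ vertices in the chamber, making the chamber full. So $Y$ reaches $u$ by track $\tau$, and $Y+e$ is feasible.

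A simple source-sink path that meets a chamber meets it in one track and a path through the interior. By induction from the innermost chambers outward, it obeys all capacities. This identifies the paths ending in $\pi$. Finally, if $\pi\notin Y$ then the head of $\pi$ is outside $Z$, so $Y$ can be augmented from any such path. □

**Proposition 6:** Give the network of Proposition 5 affine weights that are nonnegative on $[0,1]$, and give $\pi$ weight zero. Suppose the distance is finite, and let $r$ be the rank of the greedoid. Then every breakpoint of the distance is a breakpoint of $\Phi_r$.

**Proof:** The greedy basis contains $\pi$, and by Proposition 3 the value of $\pi$ is the distance. Since $\pi$ does not affect whether another arc is addable, omitting it from the run gives a greedy run on the greedoid with $\pi$ deleted. Hence $\Phi_r$ is the optimal value for that greedoid plus the distance. Both summands are concave, so their breakpoints cannot cancel. □

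## 0.6 The Lower Bound

For $c\in\{0,1\}^j$ let
$$m(c)=\sum_{i=1}^j2c_i3^{-i},\qquad J(c)=[m(c),\,m(c)+3^{-j}].$$
These are the intervals of the $j$th stage of the Cantor set. We construct pairs of networks whose distances reveal the digit $c_j$ when $\lambda\in J(c)$.

Nested intervals, and the use of a second copy of a network to enforce the choice made in the first, go back to Carstensen [1983] and Mulmuley and Shah [2001]. The new feature is that $k$ nested bridges let a single interior do the work of $2^k$ differently weighted copies.

Fix $q=2^r$ and $\Lambda=3^q$. A network under construction may have guards referring to a list of $a$ bridges that will later enclose it. Write $x\in\{0,1\}^a$ for the tracks used in those bridges, and set
$$\mu=3^a(\lambda-m(x))\in[-\Lambda,\Lambda].$$
The distance of such a network is taken with $x$ fixed.

**Proposition 7:** For $j\ge1$, $a+j\le q$, and $\tau\in\{0,1\}$, there is a network $T_j^\tau(x)$ with the following properties.

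(a) Its weights are affine in $\lambda$ and nonnegative on $[0,1]$, and the guards referring to its own bridges are sound.

(b) Its distance is a continuous function $\delta_j^\tau(\mu)$ of $\mu$ alone, and $\delta_j^{c_j}(\mu)<\delta_j^{1-c_j}(\mu)$ whenever $c\in\{0,1\}^j$ and $\mu\in J(c)$.

(c) It has at most $2^{r^2+O(r)}$ arcs.

**Proof:** Consider a function $p_0+p\lambda+\sum p_ix_i$ that is nonnegative for all $\lambda\in[0,1]$ and all $x$. It is the distance of the following *link*. Begin with an unguarded arc of weight $p_0+p\lambda+\sum\min\{0,p_i\}$. For each $i$, follow it by two parallel arcs, guarded by $x_i=0$ and $x_i=1$, of weights $\max\{0,-p_i\}$ and $\max\{0,p_i\}$ respectively. All these weights are nonnegative.

Let $T_1^\tau(x)$ consist of two links in parallel, with distances
$$\Lambda+\mu+\tau/4\qquad\text{and}\qquad\Lambda+1-\mu+(1-\tau)/4.$$
The first is smaller on $J(0)$ and the second on $J(1)$, so (b) holds. There are at most $4q$ vertices and at most $4q$ arcs.

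Now let $j\ge2$ and $k=\lceil j/2\rceil$. Let $S$ bound the numbers of vertices and of arcs in the networks of index at most $k$. Introduce bridges $\Gamma_1,\dots,\Gamma_k$, with track variables $x'=(x_1',\dots,x_k')$ and track length $\ell=4kS$. Set
$$H_k=T_{j-k}^\tau(xx').$$
For $i=k,\dots,1$, let $H_{i-1}$ be the bridge $\Gamma_i$ on $T_i^0(x),T_i^1(x)$ whose interior is $H_i$ with all weights multiplied by a constant $\epsilon>0$. Define $T_j^\tau(x)=H_0$.

To verify soundness, note that guards referring to $\Gamma_i$ occur only in $H_k$. A path from the source of $H_i$ to $H_k$ has at least $(k-i)\ell$ vertices. On the other hand, $\rho(H_{i-1})\le4S+\ell+\rho(H_i)$, and so for $i\ge1$
$$\rho(H_i)\le(k-i)(\ell+4S)+S\le(k-i)\ell+\ell.$$
This proves (a).

Consider a bridge in which $T^0,T^1$ have distances $A_0,A_1$, and in which the interior has distance $I_0$ or $I_1$ according to the track used. Listing its simple source-sink paths shows that its distance is
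$$\min\{A_0+A_1,\ 2A_0+I_0,\ 2A_1+I_1\}.$$
For $b\in\{0,1\}$, this equals $2A_b+I_b$ whenever $A_b+I_b\le A_{1-b}$. The distance of $H_k$ is $\delta_{j-k}^\tau(3^k(\mu-m(x')))$, so the distance of $H_0$ is a continuous function of $\mu$ alone.

Let $M$ bound the distances of the networks of index at most $k$ for $|\mu|\le\Lambda$. Choose $\epsilon\le1/2$, the same for both values of $\tau$, so that $4M\epsilon$ is less than every difference in (b) for those indices. This is possible by compactness.

Let $\mu\in J(c)$. Downward induction on $i$ shows that when $x_1',\dots,x_{i-1}'$ agree with $c$, the distance of $H_{i-1}$ is at most $4M$ and is attained through track $c_i$. Therefore
$$\delta_j^\tau(\mu)=\sum_{i=1}^k2\epsilon^{i-1}\delta_i^{c_i}(\mu)+\epsilon^k\delta_{j-k}^\tau(\mu'),$$
where $\mu'=3^k(\mu-m(c_1\dots c_k))\in J(c_{k+1}\dots c_j)$. Only the last term depends on $\tau$, and (b) follows by induction.

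Finally, $H_0$ has at most $S+k(4S+2\ell+4)\le17k^2S$ vertices, and the same bound holds for its arcs. Doubling the index $r$ times gives the bound $4q\prod_{i=0}^{r-1}(17\cdot4^i)=2^{r^2+O(r)}$. □

**Proof of Theorem 1:** Take $a=0$ and $j=q$, so that $\mu=\lambda$ and all guards are sound. The function $\delta_q^0-\delta_q^1$ alternates in sign along the $2^q$ intervals $J(c)$, and so it has at least $2^q-2$ breakpoints. One of the two distances has at least half that many.

By Propositions 5 and 6, some local forest greedoid with $2^{r^2+O(r)}$ elements has at least $2^{2^r-1}-1$ breakpoints. Elements in no feasible set may be deleted, making the greedoid normal as in Boyd's convention. Given $n$, we may take $r=\sqrt{\log n}-O(1)$. □

## 0.7 Taut Paths and Splicing

Gusfield's argument rests on the fact that the continuations of a shortest path depend only on the vertex it has reached. The bridges show that this fails in a local forest greedoid. We now limit the extent of the failure.

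Call a weight function *generic* if it is positive and distinct subsets have distinct weights. The greedy basis is then unique, and its paths are called *greedy paths*. Weights in this section are generic.

**Proposition 8:** A nonempty path $P$ is greedy if and only if it is not spanned by any feasible set all of whose paths are lighter than $P$.

**Proof:** Let $X=\{x\in T:d(x)<w(P)\}$. This is such a set, and by Proposition 3 it spans every other one. By Proposition 2, the condition therefore says that $X$ does not span $P$. If $P$ is greedy, its last letter is addable to $X$. Conversely, $T_{w(P)}$ spans $P$. So if $X$ does not, some greedy path has weight exactly $w(P)$, and by genericity it is $P$. □

A weaker property is better suited to induction.

**Definition:** A path $P$ is *taut* if it is greedy in $G|F$ for every $F\supseteq P$ with $|F-P|\le|P|$.

Equivalently, the condition of Proposition 8 is required only of feasible sets $K$ with $|K-P|\le|P|$. Greedy paths are thus taut. A prefix of a taut path $P$ is taut, as is seen by applying Proposition 8 to the prefix in $G|(P\cup K)$. By Proposition 3, a taut path is the lightest path with its length and last letter.

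**Definition:** For a path $Q$, the greedoid $G^Q$ has as feasible sets those $K\subseteq E-Q$ for which $Q\cup K$ is feasible and the path of every letter of $K$ begins with $Q$.

These are the feasible sets obtained by contracting $Q$ and deleting each $z$ that is addable to $Q$ without $Qz$ being a path. So $G^Q$ is a local forest greedoid. Its paths are the words $C$ for which $QC$ is a path of $G$, and $(G^Q)^C=G^{QC}$.

**Definition:** Let $A$ be feasible and let $Cy$ be a path. The letter $y$ is *blocked by* $A$ on this path if it is not addable to a basis of $A\cup C$.

By Proposition 1 the choice of basis is immaterial.

**Proposition 9:** If $A$ and $X$ are feasible, at most $|A|$ letters of $X$ are blocked by $A$ on their paths in $X$.

**Proof:** Scan a feasible ordering of $X$ from $A$. The result spans $X$, so at least $|X|-|A|$ letters are added. Suppose $y$, with path $Cy$, is added to the current set $K$. Then $K$ spans $A\cup C$, and hence it spans a basis $J$ of $A\cup C$. If $y$ were blocked, $J$ would span $Cy$. Then so would $K$, contrary to $y$ being added. □

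The next statement resembles the switching axiom for abstract networks [Hoffman 1974]. It differs in that blocked letters must be excepted.

**Proposition 10:** Let $Af$ and $A'fB$ be paths with $B$ nonempty. Suppose the last letter $y$ of $A'fB$ is not blocked by $A$. Then either

(a) $AfB$ is a path, or

(b) there is a path $A_1C$ ending in $y$, where $A_1$ is a prefix of $A$ and $C$ is a subword of $B$.

**Proof:** Let $J\supseteq A$ and $J'\supseteq A'$ be bases of $A\cup A'$. Scan $fB$ from $J$, and let $Z=z_1\dots z_m$ be the word of added letters. Just before $y$ is scanned, the current set is a basis of $A\cup(A'fB-y)$. Hence $z_m=y$.

We claim that $AZ$ is feasible. Suppose $Az_1\dots z_{i-1}$ is feasible. Its union with $A'$ has the basis $J\cup\{z_1,\dots,z_{i-1}\}$, to which $z_i$ is addable. By union closure, $z_i$ is addable to $Az_1\dots z_{i-1}$ or to $A'$. In the second case $A'+z_i$ is a feasible subset of the path $A'fB$. Then $z_i=f$ and $i=1$, and $f$ is addable to $A$. The claim follows.

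The path of $y$ in $AZ$ is a prefix of $A$ followed by a subword of $Z$. If it omits $f$, then (b) holds. Otherwise it is $AfC$ for a subword $C$ of $B$. Proposition 1(b), applied to $J$ and $J'$, shows that $A'fC$ is a path. It lies in $A'fB$ and contains $y$, so $C=B$. □

**Proposition 11:** Let $R=A'fB$ be taut and let $AfB$ be a path. If $S$ is a nonempty prefix of $B$ with $|B|>|A'|+2|S|$, then $S$ is taut in $G^{Af}$.

**Proof:** Suppose not. Then in $G^{Af}$ the path $S$ is spanned by a feasible set $K$, with $|K-S|\le|S|$, all of whose paths are lighter than $S$. Working in $G^{Af}$, scan the part of $B$ after $S$ from $K$. The resulting set $X$ spans $B$, so at least $|B|-2|S|>|A'|$ letters are added.

The path $C_x$ in $X$ of an added letter $x$ consists of a path of $K$, possibly empty, followed by added letters that come no later than $x$. It is therefore lighter than the prefix of $B$ ending in $x$.

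Apply Proposition 9 in $G$ to the feasible set $Af\cup X$. Some added letter $x$ is not blocked by $A'$ on the path $AfC_x$. By Proposition 10 there is a path ending in $x$ contained in $A'f\cup C_x$. It lies in $R\cup K$ and is lighter than the prefix of $R$ ending in $x$. But $R$ is greedy in $G|(R\cup K)$, and this contradicts Proposition 3. □

## 0.8 Records and Stacks

Fix a large $n$. An *instance* is a local forest greedoid with at most $n$ elements, together with affine weights that are positive on $[0,1]$ and generic for all but finitely many $\lambda$. Only generic values of $\lambda$ will be considered. A path is *$\lambda$-taut* if it is taut for $w_\lambda$.

**Definition:** $N(L)$ is the largest number, over all instances, of paths of length at most $L$ that are $\lambda$-taut for some $\lambda$.

Clearly $N(L)\le(n+1)^L$, and each $G^Q$ is again an instance. The following observation is the part of Gusfield's argument that survives.

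**Proposition 12:** Fix an instance, a last letter, and a length at most $L$. Then $[0,1]$ can be divided into at most $N(L)$ intervals, on each of which at most one path with that last letter and length is ever taut.

**Proof:** At most $N(L)$ such paths are taut anywhere. The one that is $\lambda$-taut, if there is one, is the lightest of them at $\lambda$. Take the intervals of their lower envelope. □

Cut $[0,1]$ at the roots of those functions
$$w_\lambda(e)-\frac{i}{8n}\,w_\lambda(f),\qquad e,f\in E,\quad 0\le i\le8n,$$
that are not identically zero. This gives $O(n^3)$ open intervals, called *cells*. Within a cell the order of the elements by weight is constant. Moreover:

$(*)$ If every letter of $C$ is lighter than $f$, then $w_\lambda(C)/w_\lambda(f)$ varies by at most $1/8$ over the cell.

Fix a cell $I$. Call a path *good* if it is $\lambda$-taut for some $\lambda\in I$.

**Definition:** A *record* of a path is a letter heavier than all later letters. The *stack* of the path is the list of its records with their positions. A *good stack* is the stack of a good path.

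The prefix ending at a record has as its stack the corresponding initial segment. The next result shows that the stack can take the place of the vertex reached by a path.

**Proposition 13:** For each good stack $\sigma$ one can choose a path $Q_\sigma$ with stack $\sigma$, in such a way that initial segments of stacks give prefixes of paths and the following hold. Let $P=RB$ be $\lambda$-taut, where $\lambda\in I$ and $R$ has stack $\sigma$.

(a) $B$ is a $\lambda$-taut path of $G^{Q_\sigma}$.

(b) Suppose $Q_\sigma=Af$ and $B$ ends in $y$. If $A_1C$ is a path ending in $y$, where $A_1$ is a prefix of $A$ and $|C|\le|B|$, then
$$w_\lambda(C)\ge w_\lambda(B)+\tfrac34w_\lambda(f).$$

**Proof:** Use induction on the number of records. The empty stack is assigned the empty path. Let $\sigma$ have records $r_1,\dots,r_m=f$, and let $\sigma_i$ be its initial segment with $i$ records.

Choose any good path with stack $\sigma$, and let $g_mr_m$ be its part after $r_{m-1}$, or the whole path if $m=1$. By (a) for $\sigma_{m-1}$, this word is a path of $G^{Q_{\sigma_{m-1}}}$ that is taut at some point of $I$. Define $Q_\sigma=Q_{\sigma_{m-1}}g_mr_m$.

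Now write $Q_\sigma=g_1r_1\dots g_mr_m$ and $R=g_1'r_1\dots g_m'r_m$. By induction, $g_ir_i$ and $g_i'r_i$ are both paths of $G^{Q_{\sigma_{i-1}}}$. They have the same length and last letter, so $g_i$ is no heavier than $g_i'$ at the point where $g_ir_i$ is taut. All letters of $g_i$ and $g_i'$ are lighter than $r_i$. Hence $(*)$ gives
$$w_\lambda(g_i)\le w_\lambda(g_i')+\tfrac14w_\lambda(r_i).$$

Let $F$ consist of $P\cup Q_\sigma$ and at most $|B|$ further elements. Then $|F-P|\le|P|$, so $P$ lies in the greedy basis $T$ of $G|F$ for $w_\lambda$. Proposition 3 and induction on $i$ give
$$\alpha(g_1r_1\dots g_i)\le d(r_i)-\tfrac34w_\lambda(r_i),\qquad\alpha(g_1r_1\dots g_ir_i)=d(r_i).$$
In particular,
$$\alpha(A)\le d(f)-\tfrac34w_\lambda(f),\qquad\alpha(Q_\sigma)=d(f).\tag{1}$$

For (b), include $C$ in $F$. Then
$$d(f)+w_\lambda(B)=d(y)\le\alpha(A_1C)\le\alpha(A)+w_\lambda(C),$$
and (1) gives the result.

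For (a), we may assume $B$ is nonempty. By (1), the set $X=\{x\in T:d(x)<d(f)\}$ spans $A$. Extend $A$ to a basis $X'$ of $X\cup A$. Proposition 1(b), applied to $X$, $X'$, and the rest of the greedy run, shows that $AfB$ is a path.

Suppose $B$ is not taut in $G^{Q_\sigma}$. Then it is spanned there by a feasible set $K$, with $|K-B|\le|B|$, all of whose paths are lighter than $B$. Include $K$ in $F$. For each path $C$ of $K$, (1) gives
$$\alpha(Q_\sigma C)\le d(f)+w_\lambda(C)<w_\lambda(P).$$
So $\{x\in T:d(x)<w_\lambda(P)\}$ spans $Q_\sigma\cup K$, and therefore spans $Q_\sigma B$. This is impossible, since the last letter of $B$ is its next greedy choice. □

Let $\Sigma(L)$ be the largest number of stacks of good paths of length at most $L$, over all instances and cells.

**Proposition 14:** If $1\le\ell\le L\le n$ and $k=\lceil L/\ell\rceil$, then $N(L)\le n^{O(k)}\,\Sigma(L)\,N(\ell)$.

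**Proof:** Fix a cell. Cut a good path into at most $k$ pieces of length $\ell$, the last possibly shorter. If the path is $\lambda$-taut, each piece is $\lambda$-taut in $G^{Q_\sigma}$, where $\sigma$ is the stack of the preceding prefix.

Apply Proposition 12 to each $G^{Q_\sigma}$, each last letter, and each length at most $\ell$. The common refinement has at most $n^2\Sigma(L)N(\ell)$ intervals. Given the interval containing $\lambda$, the length of the path, and the last letters of its pieces, the pieces are determined one after another. Summing over the cells gives the bound. □

## 0.9 The Upper Bound

It remains to count stacks. The idea is that two paths whose futures overlap substantially can be spliced. Futures that do not overlap compete for a polynomial supply of letters, and that supply can be halved only $O(\log n)$ times.

Fix a cell $I$ and a reference weight function $w=w_{\lambda_0}$ with $\lambda_0\in I$. Let $\ell,L,k$ be as in Proposition 14, and let $h$ be the least integer with $2^h>5n^3$. Write $P(a,b]$ for the part of $P$ in positions $a+1,\dots,b$.

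**Proposition 15:** Let $\sigma_0$ be a good stack with last position $t_0$, where $t_0=0$ if $\sigma_0$ is empty. Let $p\le L$, and suppose
$$D=\left\lfloor\frac{p-t_0}{h+5}\right\rfloor\ge\ell.$$
Among the good paths of length $p$ whose stacks begin with $\sigma_0$, the part of the stack in positions at most $t_0+D$ takes at most $n^{O(k)}(2kN(\ell)+1)^h$ values.

**Proof:** For such a path $P$, define positions $t_0<t_1<\dots<t_s$ as follows. While there is a record in $(t_j,t_0+D]$, let $t_{j+1}$ be the position of the last such record within distance $\ell$ of $t_j$. If none is that near, take the first such record. Then $t_{j+2}>t_j+\ell$, so $s<2k$.

Let $f_j$ be the letter at $t_j$, and let $\sigma_j(P)$ be the stack of $P(0,t_j]$. We must count the values of $\sigma_s(P)$. Call $P(t_j,t_{j+1}]$ *block* $j$, and call it *short* if its length is at most $\ell$. A block that is not short contains no record except its last letter.

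The *type* of $P$ consists of $s$ and the data
$$t_j,\quad f_j,\quad\left\lfloor\frac{4w(P(t_j,t_s])}{w(f_j)}\right\rfloor\qquad(1\le j\le s).$$
Each floor is at most $4n$, because $f_j$ is a record. So there are $n^{O(k)}$ types. Fix a type, which we may assume has $s\ge1$, and call its paths *members*. For a member, $\sigma_j(P)$ is determined by the short blocks among blocks $0,\dots,j-1$.

Each position $q>t_0+4D$ of a member $P$, with letter $y$, has the *stamp*
$$\left(q,\ y,\ \left\lfloor\frac{4w(P(t_s,q])}{w(f_s)}\right\rfloor\right).$$
There are fewer than $2^h$ possible stamps, and each member has more than $hD$ of them. For a member $P'$, let $U_j(P')$ be the set of all stamps of members $P''$ with $\sigma_j(P'')=\sigma_j(P')$. These sets decrease as $j$ increases.

*Claim.* Let $P$ be a $\lambda$-taut member with more than $D$ stamps in $U_j(P')$, where $\lambda\in I$ and $j<s$. If block $j$ of $P$ is short, then it is $\lambda$-taut in $G^{Q_\sigma}$, where $\sigma=\sigma_j(P')$.

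For $j=0$ this follows from Proposition 13(a). Let $j\ge1$, write $f=f_j$, and work in $G_0=G^{Q_{\sigma_0}}$. Write $Q_\sigma=Q_{\sigma_0}Af$ and $P(t_0,t_j]=A'f$, so that $|A|=|A'|<D$. By Proposition 13(a), $P(t_0,p]$ is a $\lambda$-taut path of $G_0$.

By Proposition 9, some letter $y$ of this path has its stamp in $U_j(P')$ and is not blocked by $A$. Let $q$ be its position in $P$. Let $P''$ be a member with $\sigma_j(P'')=\sigma$ that has the same stamp. Put $B=P(t_j,q]$ and $B''=P''(t_j,q]$. Equality of the types and of the stamps gives
$$|w(B)-w(B'')|<\tfrac14w(f_j)+\tfrac14w(f_s)\le\tfrac12w(f).\tag{2}$$

Apply Proposition 10 in $G_0$. If alternative (b) holds, then $Q_{\sigma_0}A_1C$ is a path of $G$ ending in $y$, with $C$ a subword of $B$. Apply Proposition 13(b) to $P''(0,q]$, at a point $\lambda''\in I$ where it is taut. This gives
$$w_{\lambda''}(B)\ge w_{\lambda''}(C)\ge w_{\lambda''}(B'')+\tfrac34w_{\lambda''}(f).$$
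All letters of $B$ and $B''$ are lighter than $f$. So $(*)$ yields $w(B)\ge w(B'')+\frac12w(f)$, contradicting (2).

Therefore $AfB$ is a path of $G_0$. Since $|B|>3D>|A'|+2\ell$, Proposition 11 shows that block $j$ is $\lambda$-taut in $G_0^{Af}=G^{Q_\sigma}$. This proves the claim.

Let $M=2kN(\ell)$. We now prove the following by induction on $a$.

> If $U$ is a set of fewer than $2^a$ stamps, then the members with more than $aD$ stamps in $U$ give at most $(M+1)^a$ values of $\sigma_s$.

The case $a=h$, with $U$ the set of all stamps, completes the proof.

We may discard from $U$ any stamp that belongs to no member. If $U$ is empty, as it is when $a=0$, there is nothing to count. Otherwise choose a member $P'$ and an index $j$ with
$$|U\cap U_j(P')|>|U|/2,$$
taking $j$ as large as possible over all members. Such a choice exists because $j=0$ qualifies.

Consider first the members being counted that have at most $D$ stamps in $U_j(P')$. They have more than $(a-1)D$ stamps in $U-U_j(P')$, a set of size less than $2^{a-1}$. They give at most $(M+1)^{a-1}$ values.

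For each remaining member $P$, the claim applies to every short block of index less than $j'=\min\{j+1,s\}$. Each of these blocks is $\lambda$-taut in a greedoid determined by $P'$, and its length and last letter are determined by the type. By Proposition 12 and a common refinement, the list of these blocks takes at most $M$ values. So does $\sigma_{j'}(P)$.

If $j'=s$, these members give at most $M$ values. Otherwise fix the value of $\sigma_{j+1}(P)$. This fixes the set $U\cap U_{j+1}(P)$, which contains all the stamps of $P$ in $U$. By the maximality of $j$, its size is at most $|U|/2$. The induction hypothesis then gives at most $(M+1)^{a-1}$ values of $\sigma_s$.

The total is at most $(M+1)^{a-1}+M(M+1)^{a-1}=(M+1)^a$. □

**Proof of Theorem 2:** We first bound $\Sigma(L)$. Fix the length $p$ of a good path, and reveal its stack in stages, beginning with the empty stack. Let $t_0$ be the last position revealed so far.

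While $p-t_0\ge(h+5)\ell$, reveal the part of the stack counted in Proposition 15. Then reveal the next record and its position, for which there are at most $n^2$ choices. Each stage multiplies $p-t_0$ by at most $1-1/(h+5)$, so there are $O(\log^2n)$ stages.

When $p-t_0<(h+5)\ell$, Proposition 13(a) leaves at most $N((h+5)\ell)$ choices for the rest of the path. Combining these counts with Proposition 14 gives, for an absolute constant $c$,
$$\log N(L)\le c\log^3n\,\Big(\lceil L/\ell\rceil+\log N\big((h+5)\ell\big)\Big).\tag{3}$$

Let $K\ge2$ be an integer. If $K(h+5)\le L\le n$, take $\ell=\lfloor L/(K(h+5))\rfloor$ in (3) to obtain
$$\log N(L)\le c\log^3n\,\Big(2K(h+5)+\log N(\lfloor L/K\rfloor)\Big).$$
For smaller $L$ the trivial bound gives $\log N(L)=O(K\log^2n)$. Starting from $L=n$, the recursion has depth at most $\log n/\log K$. Hence
$$\log N(n)\le K\,(\log n)^{O(1+\log n/\log K)}.$$
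Choosing $\log K=\lceil\sqrt{\log n\,\log\log n}\,\rceil$ gives $\log\log N(n)=O(\sqrt{\log n\,\log\log n})$.

It remains to show that $\beta(n)\le N(n)^2$. Given any weights allowed in Section 0.4, choose a point inside each affine piece of $\Phi_k$. Every optimal set at that point has the slope of the piece. Add small positive constants to the weights so that all subset sums at $\lambda=0$ are distinct. This changes no slope, and if the constants are small enough, no new set becomes optimal at a chosen point. So the number of pieces does not decrease, and we may assume that we have an instance.

All greedy paths are taut, so at most $N(n)$ of them occur as $\lambda$ varies. If the greedy runs at two generic values of $\lambda$ differ, then the two paths chosen at the first difference have weight functions that cross between those values. Thus the run is constant between consecutive crossings of these at most $N(n)$ affine functions. By Boyd's theorem $\Phi_k$ is affine there, completing the proof. □

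## 0.10 Conclusions

The greedy algorithm solves the shortest path problem on each of Boyd's three classes, but the parametric problem separates them. The worst case number of breakpoints is polynomial for interval greedoids with the intersection property and exponential for antimatroids. For local forest greedoids, Theorems 1 and 2 give
$$\log\log\beta(n)=(\log n)^{1/2+o(1)}.$$

Theorem 1 also shows that Boyd's unification cannot be reduced to its two motivating cases by the most obvious construction. Suppose the optimal value on a greedoid could be found in two steps. First, compute distances from a root in a fixed directed graph of size $m$, whose arc lengths are nonnegative linear combinations of the weights. Second, find a minimum weight basis of a fixed matroid on the vertices, using those distances as weights. By Gusfield's bound the distances involve $m^{O(\log m)}$ affine functions, and the basis depends only on their order. For the greedoids of Section 0.6 this forces $m\ge2^{2^{\Omega(\sqrt{\log n})}}$, so no such representation has quasipolynomial size.

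The two bounds on $\log\log\beta(n)$ differ by a factor of order $\sqrt{\log\log n}$, which comes from the factor $\log^3n$ in (3). Whether it can be removed remains open. It would also be interesting to know whether the same rate of growth holds when the weights depend on a fixed number of parameters greater than one.
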